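# Preference-centric Bandits Revisited: A Short Proof of the Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In a preference-centric bandit, the learner is scored by a distorted expectation of the mixture of arms it has sampled. Tatlı, Mukherjee, Prashanth, Shanmugam, and Tajer proved that two upper confidence bound (UCB) algorithms come within $O((\log T/T)^{q/2})$ of the best mixture on a grid, where $T$ is the horizon and $q$ is the Hölder exponent of the score. This paper gives a short, self-contained proof of that theorem, including its constants. On one high-probability event, both algorithms aim at the best grid point in *every* round after exploration, and no arm is ever more than one pull above its share of the horizon. These two facts give the stronger rate $O(T^{-q})$ under a weaker condition on $T$. The same approach proves the companion guarantee for explore-then-commit (ETC).

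## 1 Introduction

A classical multi-armed bandit ranks arms by their means, so an oracle would play one arm throughout. When spread or tail behavior also matters, an oracle may prefer to divide its time among several arms. The learner must then find the right proportions and realize them, although pulls already made cannot be undone. This problem is studied in [1] and its conference version [2].

**Preference Metric.** Fix a distortion function $h:[0,1]\to[0,1]$ with $h(0)=0$. The *preference metric* (PM) of a cumulative distribution function (CDF) $G$ is
$$
U_h(G)\triangleq\int_{-\infty}^0\big(h(1-G(x))-h(1)\big)\,dx+\int_0^\infty h(1-G(x))\,dx .
$$
For example, $U_h(\mathrm{Bern}(p))=h(p)$. Under the Gini deviation $h(u)=u(1-u)$, an even mixture of $\mathrm{Bern}(1/4)$ and $\mathrm{Bern}(3/4)$ therefore scores higher than either arm.

**Technical Challenge of Tracking Mixtures.** The UCB algorithms of [1] recompute a target mixture in each round and pull the arm that lags furthest behind it. The PM need not be concave, so alternating between good targets can produce a bad allocation. An analysis has to control both the targets and the pull counts.

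### 1.1 Literature Review

**Bandits with Optimal Mixtures.** We take as the main theorem of [1] its $\varepsilon$-dependent regret bound for the algorithms PM-UCB-M and CE-UCB-M [1, Section 4]. The only proof we know is that of [1, Appendices J and K] and [2]. It splits the regret into confidence failures, a CDF estimation error, and a sampling error. It then shows that the target is correct from a round $T_0(\varepsilon)$ onward, and follows a set of over-sampled arms until it empties at a later round $T(\varepsilon)$. A separate decomposition handles CE-UCB-M. Later work on optimal mixtures analyzes other algorithms, such as mirror ascent for differentiable concave utilities [3] and greedy selection of generative models [4].

**Optimism and Tracking.** Trapping an index between the true value and that value plus a confidence width is the standard UCB argument [5]. The arm selection rule in [1] is the direct tracking rule of [6]. Bounding all counts from above and then using their fixed sum is a familiar device [6, 7, 8], also used in [1]. Direct tracking can fail when the target moves [9].

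**Wasserstein Concentration.** The analysis in [1] imports a concentration inequality from [10]. We prove what we need directly, using the variance bound found in [11] and the martingale symmetrization of [12]. We claim no novelty for this step.

### 1.2 Contributions

*A shorter proof.* The exploration phase of the UCB algorithms has length proportional to $T$. We observe that it is long enough to identify the best grid point before tracking begins, and too short to overshoot any arm's final quota. The confidence widths are thus needed only to identify the target, and never enter the regret. This removes the CDF estimation error, the burn-in period, the analysis of over-sampled arms, and the second decomposition. What remains is one bound on the index and one counting argument (Appendix B.2).

*A sharper bound.* The regret relative to the best grid point is $O(T^{-q})$, and the horizon need only reach $T_0(\varepsilon)$ instead of about $2T_0(\varepsilon)/\varepsilon$. This also improves the $\varepsilon$-independent UCB rate of [1].

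We do not revisit the anytime algorithm of [1] or its results on convex and concave distortions. Sections 2 and 3 recall the model and the algorithms, Section 4 states the guarantees, and the appendices contain the proofs.

## 2 PM-centric Bandit Framework

**Bandit Model.** There are $K\ge2$ arms with unknown CDFs $F_1,\dots,F_K\in\mathcal P(\Omega)$, where $\mathcal P(\Omega)$ is the set of distributions on $\Omega\subseteq\mathbb R$ with finite mean. The $n$-th pull of arm $i$ returns $X_{i,n}\sim F_i$, and all these variables are independent. Let $\tau_t(i)$ be the number of pulls of arm $i$ in the first $t$ rounds.

**Mixture-centric Regret.** For $a$ in the probability simplex $\Delta^{K-1}$, let $V(a)\triangleq U_h(\sum_i a(i)F_i)$. The regret of a policy $\pi$ is
$$
\mathfrak R^\pi(T)\triangleq\max_{a\in\Delta^{K-1}}V(a)-\mathbb E\big[V(\tau_T/T)\big].
$$

**Technical Assumptions.** The arms are 1-sub-Gaussian: for some centers $\mu_i$,
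$$
\mathbb P(|X_{i,1}-\mu_i|\ge x)\le2e^{-x^2/2}\qquad\text{for all }x\ge0. \tag{1}
$$
The proofs in [1] take $\mu_i=0$. The definition through moment generating functions gives (1) with $\mu_i$ equal to the mean.

The 1-Wasserstein distance is the $L^1$ norm $\|G-G'\|_{\rm W}=\int|G(x)-G'(x)|\,dx$. The PM is Hölder continuous: for some $\mathcal L>0$ and $q\in(0,1]$,
$$
|U_h(G)-U_h(G')|\le\mathcal L\|G-G'\|_{\rm W}^q\qquad\text{for all }G,G'\in\mathcal P(\Omega). \tag{2}
$$
This is the assumption as it is used in [1]. The definition there names only mixtures of the arms, but the proofs apply it to empirical CDFs and to members of the confidence sets.

Let $W$ be the smallest constant such that $\|\sum_i(a(i)-b(i))F_i\|_{\rm W}\le W\|a-b\|_1$ on the simplex. Subtracting the CDF of the point mass at $0$ from each $F_i$ shows that $W\le\max_i\mathbb E|X_{i,1}|<\infty$. By (2),
$$
|V(a)-V(b)|\le\mathcal L\,\big(W\|a-b\|_1\big)^q. \tag{3}
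$$

## 3 PM-centric Horizon-dependent Algorithms

All three algorithms below are from [1]. Ties may be broken arbitrarily. Let $\hat F_{i,n}$ be the empirical CDF of $X_{i,1},\dots,X_{i,n}$, and define the confidence radius
$$
r(n)\triangleq16\,\frac{\sqrt{2e\log T}+32}{\sqrt n}.
$$
Randomness enters our analysis only through the event
$$
\mathcal E\triangleq\big\{\|\hat F_{i,n}-F_i\|_{\rm W}\le r(n)\ \text{ for all }i\in[K],\ n\in[T]\big\}.
$$

**Lemma 1 (Concentration).** $\mathbb P(\mathcal E^c)\le K/T$.

*Proof.* See Appendix A. ∎

**Discretizing Mixing Coefficients.** Each algorithm searches a finite grid $\Delta_\varepsilon\subset\Delta^{K-1}$ of resolution $\varepsilon$. Let $a^{(1)}$ maximize $V$ on $\Delta_\varepsilon$, and set
$$
\delta_{01}(\varepsilon)\triangleq\max_{\Delta^{K-1}}V-V(a^{(1)}),\qquad
\delta_{12}(\varepsilon)\triangleq V(a^{(1)})-\max_{\Delta_\varepsilon\setminus\{a^{(1)}\}}V,\qquad
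\theta\triangleq\Big(\frac{\delta_{12}(\varepsilon)}{2K\mathcal L}\Big)^{1/q}.
$$
We assume $\delta_{12}(\varepsilon)>0$, since otherwise no horizon meets the hypotheses of the theorems in [1].

### 3.1 PM-centric UCB for Mixtures

PM-UCB-M ($\pi={\rm U}$) uses the *midpoint grid*, which consists of the points of the simplex whose coordinates lie in $\{\varepsilon/2,3\varepsilon/2,\dots\}$. Our main theorem holds for any finite grid satisfying
$$
a(i)\ge\varepsilon/2\qquad\text{for all }a\in\Delta_\varepsilon,\ i\in[K]. \tag{4}
$$

**Exploration.** Given $\rho\in(0,1)$, each arm is first pulled $n_{\rm U}\triangleq\lceil\rho T\varepsilon/4\rceil$ times.

**Choosing the Mixing Coefficient.** For $t\ge Kn_{\rm U}$, let $\mathcal C_t(i)$ be the closed Wasserstein ball in $\mathcal P(\Omega)$ with center $\hat F_{i,\tau_t(i)}$ and radius $r(\tau_t(i))$. The target $a_t$ maximizes, over $\Delta_\varepsilon$, the index
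$$
I_t^{\rm U}(a)\triangleq\sup\Big\{U_h\Big(\sum_i a(i)\eta_i\Big):\ \eta_i\in\mathcal C_t(i)\text{ for all }i\Big\}.
$$

**Tracking Mixtures.** The next arm is
$$
A_{t+1}\in\operatorname*{arg\,max}_{i\in[K]}\ \{t\,a_t(i)-\tau_t(i)\}. \tag{5}
$$

### 3.2 Computationally Efficient CE-UCB-M

CE-UCB-M ($\pi={\rm C}$) differs only in its index:
$$
I_t^{\rm C}(a)\triangleq U_h\Big(\sum_i a(i)\hat F_{i,\tau_t(i)}\Big)+b_t(a),\qquad
b_t(a)\triangleq\mathcal L\sum_i\big(a(i)\,r(\tau_t(i))\big)^q .
$$

### 3.3 PM-centric ETC for Mixtures

PM-ETC-M ($\pi={\rm E}$) is given the gap $\delta_{12}(\varepsilon)$, and its grid need not satisfy (4). It first pulls each arm $n_{\rm E}\triangleq\lceil N(\varepsilon)/K\rceil$ times, where
$$
N(\varepsilon)\triangleq\frac{256K}{\theta^2}\Big[32+\sqrt{e\log\big(2KT^2(\varepsilon^{1-K}+1)\big)}\Big]^2. \tag{6}
$$
It then picks a grid point $\hat a$ maximizing $U_h(\sum_i a(i)\hat F_{i,n_{\rm E}})$. For $i=1,\dots,K-1$ in turn, it pulls arm $i$ until its count is at least $\lfloor T\hat a(i)\rfloor$. Any remaining rounds go to arm $K$. The procedure stops as soon as $T$ rounds have been used.

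## 4 Regret Analysis for Horizon-dependent Algorithms

Every bound below is obtained by controlling the final pull counts on $\mathcal E$.

**Lemma 2 (From Counts to Regret).** Let $m\ge0$. If a policy $\pi$ satisfies $\|\tau_T-Ta^{(1)}\|_1\le2Km$ on $\mathcal E$, then
$$
\mathfrak R^\pi(T)\le\delta_{01}(\varepsilon)+\mathcal L\Big(\frac{2KW(m+1)}{T}\Big)^q .
$$

*Proof.* See Appendix B.1. ∎

As in [1, Section 4], let $B_h\ge0$ be an upper bound on the PM, and define
$$
T_0(\varepsilon)\triangleq\min\Big\{t\in\mathbb N:\ \frac{2\sqrt{2e\log s}+32}{\sqrt{\rho s\varepsilon}}\le\frac{\theta}{16}\ \text{ for all }s\ge t\Big\},\qquad
T(\varepsilon)\triangleq\frac2\varepsilon\big(T_0(\varepsilon)-1\big). \tag{7}
$$
Appendix J of [1] has 64 in place of 32. That gives a larger threshold, so the next theorem covers both versions.

**Theorem 1 (PM/CE-UCB-M, $\varepsilon$-dependent).** For $\pi\in\{{\rm U},{\rm C}\}$ and all $T\ge\max\{2K,T_0(\varepsilon)\}$,
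$$
\mathfrak R^\pi(T)\le\delta_{01}(\varepsilon)+\mathcal L\Big(\frac{4KW}{T}\Big)^q. \tag{8}
$$
In particular, for all $T>\max\{e^K,T(\varepsilon)\}$, the bound of [1] holds:
$$
\mathfrak R^\pi(T)\le\delta_{01}(\varepsilon)+\big[B_h+2\mathcal LK(W^q+1)\big]\Big[\frac{64}{\sqrt{\varepsilon\rho T}}\big(\sqrt{2e\log T}+32\big)\Big]^q. \tag{9}
$$

*Proof.* See Appendix B.2. ∎

**Proof sketch.** On $\mathcal E$, once exploration ends, either index lies in $[V,V+\delta_{12}(\varepsilon))$. The target is therefore always $a^{(1)}$. Rule (5) then never pulls an arm whose count exceeds its quota $Ta^{(1)}(i)$, and by (4) neither does exploration. Each count ends at most one above its quota, and Lemma 2 applies with $m=1$.

The rate in (8) does not conflict with classical lower bounds. By (4), every grid point gives each arm a fixed share of the rounds, so the cost of exploration is contained in $\delta_{01}(\varepsilon)$.

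**Choosing $\varepsilon$.** The second term of (8) does not depend on $\varepsilon$, so the grid can be as fine as the condition $T\ge T_0(\varepsilon)$ allows. Consider the midpoint grids, for which $1/\varepsilon-K/2$ is a positive integer. Following [1], let $\beta\triangleq\lim_{\varepsilon\to0}\log\delta_{12}(\varepsilon)/\log\varepsilon$.

**Theorem 2 (PM/CE-UCB-M, $\varepsilon$-independent).** Suppose that $\beta$ exists and is finite. Fix $0<\kappa<q/(2\beta+q)$ and take $\varepsilon=\Theta\big((K^{2/q}\log T/T)^\kappa\big)$. For $\pi\in\{{\rm U},{\rm C}\}$, as $T\to\infty$,
$$
\mathfrak R^\pi(T)=O\big(K^{q+2\kappa}(\log T/T)^{q\kappa}\big).
$$

*Proof.* See Appendix B.3. ∎

The choice $\kappa=q/(2\beta+2q)$ yields the $\varepsilon$-independent UCB theorem of [1]. Larger values of $\kappa$ bring the exponent arbitrarily close to $q^2/(2\beta+q)$, which [1] obtains for ETC.

**Theorem 3 (PM-ETC-M, $\varepsilon$-dependent).** For every $T$,
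$$
\mathfrak R^{\rm E}(T)\le\delta_{01}(\varepsilon)+\mathcal L\Big(\frac{2KW(n_{\rm E}+1)}{T}\Big)^q .
$$
Under the convention $\mu_i=0$ of [1], the last term is at most $\mathcal L\,(3WN(\varepsilon)/T)^q$.

*Proof.* See Appendix C. ∎

This implies the ETC bound of [1], which has the larger factor $\mathcal LK+W^{-q}$ in place of $\mathcal L$.

**Degenerate Gaps.** One cannot accommodate tied maximizers by redefining $\delta_{12}(\varepsilon)$ as the gap between the two largest *distinct* values of $V$. Take point masses at $0$ and $1$ as the two arms, with $h(u)=\sin^2(2\pi u)$, $q=1$, $\mathcal L=2\pi$, and $\varepsilon=1/6$. Then $V(a)=h(a(2))$ equals $1$ at $(1/4,3/4)$ and $(3/4,1/4)$, and equals $1/4$ at the other grid points. For large $T$, whenever the counts differ, CE-UCB-M targets the maximizer that favors the less-pulled arm, and pulls that arm. Hence $\tau_T/T\to(1/2,1/2)$ and the regret tends to $1$, although $\delta_{01}(\varepsilon)=0$.

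## 5 Concluding Remarks

For the horizons covered by the main theorem of [1], forced exploration already identifies the best grid point, and tracking realizes it up to rounding. Using this directly shortens the proof and improves the rate. The argument uses no property of $U_h$ beyond (2), so it applies to any functional that is Hölder continuous in the Wasserstein distance. It says nothing about horizons below $T_0(\varepsilon)$, where the target may keep moving.

## References

[1] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer, "Preference-centric bandits: Optimality of mixtures and regret-efficient algorithms," arXiv:2504.20877, 2025.

[2] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer, "Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms," in *Proc. International Conference on Artificial Intelligence and Statistics*, 2025.

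[3] M. Carrasco and A. Cholaquidis, "Concave statistical utility maximization bandits via influence-function gradients," arXiv:2604.22140, 2026.

[4] B. Dibaei Nia and F. Farnia, "Mixture-Greedy for online generative model selection: Is UCB necessary in diversity-aware multi-armed bandits?," arXiv:2603.21716, 2026.

[5] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[6] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. Conference on Learning Theory*, 2016.

[7] A. Antos, V. Grover, and C. Szepesvári, "Active learning in multi-armed bandits," in *Proc. International Conference on Algorithmic Learning Theory*, 2008.

[8] R. Degenne, W. M. Koolen, and P. Ménard, "Non-asymptotic pure exploration by solving games," in *Proc. Advances in Neural Information Processing Systems*, 2019.

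[9] R. Degenne and W. M. Koolen, "Pure exploration with multiple correct answers," in *Proc. Advances in Neural Information Processing Systems*, 2019.

[10] Prashanth L.A. and S. P. Bhat, "A Wasserstein distance approach for concentration of empirical risk estimates," *Journal of Machine Learning Research*, vol. 23, no. 238, pp. 1–61, 2022.

[11] S. Bobkov and M. Ledoux, "One-dimensional empirical measures, order statistics, and Kantorovich transport distances," *Memoirs of the American Mathematical Society*, vol. 261, no. 1259, 2019.

[12] A. Kontorovich, "Concentration in unbounded metric spaces and algorithmic stability," in *Proc. International Conference on Machine Learning*, 2014.

## Organization of the Appendix

Appendices A, B.1, and B.2 form the complete proof of the main theorem. Appendices B.3 and C prove the two further results.

## A Proof of Lemma 1

Fix $i$ and $n$, drop the index $i$, and let $Z\triangleq n\|\hat F_n-F\|_{\rm W}$. Since $n\hat F_n(x)$ is binomial, the Cauchy–Schwarz inequality and (1) give
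$$
\mathbb EZ\le\int\sqrt{nF(x)(1-F(x))}\,dx\le\sqrt{2n}\int e^{-(x-\mu)^2/4}\,dx=\sqrt{8\pi n}.
$$

Let $X,X'\sim F$ be independent. For $k\ge1$, integrating (1) gives $\mathbb E(X-\mu)^{2k}\le2\cdot2^kk!$. By Minkowski's inequality, $\mathbb E(X-X')^{2k}\le2\cdot8^kk!\le8^k(2k)!/k!$. For any 1-Lipschitz $g$, Jensen's inequality and symmetry now yield
$$
\mathbb Ee^{\lambda(g(X)-\mathbb Eg(X))}\le\mathbb E\cosh\big(\lambda(g(X)-g(X'))\big)\le\mathbb E\cosh\big(\lambda(X-X')\big)\le e^{8\lambda^2}.
$$

Moving one sample from $u$ to $v$ changes $Z$ by at most $|u-v|$. So, given $X_1,\dots,X_{j-1}$, the $j$-th increment of the Doob martingale of $Z$ has the form $g(X_j)-\mathbb Eg(X_j)$ with $g$ 1-Lipschitz. Hence $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{8n\lambda^2}$.

Put $y=16\sqrt{2e\log T}$, so that $nr(n)=(512+y)\sqrt n\ge\mathbb EZ+y\sqrt n$. Markov's inequality with $\lambda=y/(16\sqrt n)$ gives
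$$
\mathbb P\big(Z>nr(n)\big)\le e^{-y^2/32}\le T^{-2}.
$$
A union bound over the $KT$ pairs $(i,n)$ completes the proof. ∎

## B PM-UCB-M and CE-UCB-M Algorithms

### B.1 Proof of Lemma 2

Let $D\triangleq\|\tau_T/T-a^{(1)}\|_1$. We have $D\le2Km/T$ on $\mathcal E$, and $D\le2$ always. Lemma 1 thus gives $\mathbb ED\le2K(m+1)/T$. By (3) and Jensen's inequality,
$$
\mathfrak R^\pi(T)-\delta_{01}(\varepsilon)=\mathbb E\big[V(a^{(1)})-V(\tau_T/T)\big]\le\mathcal L\,(W\,\mathbb ED)^q. \qquad∎
$$

### B.2 Proof of Theorem 1

By (4), $K\varepsilon\le2$. Hence $Kn_{\rm U}\le T/2+K\le T$, and exploration fits within the horizon. Write $r\triangleq r(n_{\rm U})$. Taking $s=T$ in (7) gives
$$
r\le32\,\frac{\sqrt{2e\log T}+32}{\sqrt{\rho T\varepsilon}}<2\theta\le K\theta. \tag{10}
$$
We argue on the event $\mathcal E$.

**The target is always $a^{(1)}$.** Let $t\ge Kn_{\rm U}$. Each ball $\mathcal C_t(i)$ contains $F_i$ and has radius at most $r$. We claim that every $a\in\Delta_\varepsilon$ satisfies
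$$
0\le I_t^\pi(a)-V(a)\le2\mathcal LK^{1-q}r^q. \tag{11}
$$

- For $\pi={\rm U}$, the choice $\eta_i=F_i$ gives the lower bound. Every admissible $\eta_i$ is within $2r$ of $F_i$, so (2) bounds the difference by $\mathcal L(2r)^q\le2\mathcal LK^{1-q}r^q$.
- For $\pi={\rm C}$, the first term of the index is within $b_t(a)$ of $V(a)$, by (2) and the subadditivity of $x\mapsto x^q$. The difference therefore lies in $[0,2b_t(a)]$. By concavity, $b_t(a)\le\mathcal Lr^q\sum_ia(i)^q\le\mathcal LK^{1-q}r^q$.

By (10), the right side of (11) is less than $2K\mathcal L\theta^q=\delta_{12}(\varepsilon)$. For every grid point $a\ne a^{(1)}$, it follows that
$$
I_t^\pi(a)<V(a)+\delta_{12}(\varepsilon)\le V(a^{(1)})\le I_t^\pi(a^{(1)}).
$$
Thus $a_t=a^{(1)}$.

**No arm is pulled while above its quota.** Just before an exploration pull, arm $i$ has count at most $n_{\rm U}-1<T\varepsilon/2\le Ta^{(1)}(i)$. After exploration, the numbers $t\,a^{(1)}(i)-\tau_t(i)$ sum to zero over $i$, so the arm chosen by (5) has $\tau_t(i)\le t\,a^{(1)}(i)\le Ta^{(1)}(i)$. Considering the last pull of each arm, we obtain
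$$
\tau_T(i)\le Ta^{(1)}(i)+1\qquad\text{for all }i.
$$
The vectors $\tau_T$ and $Ta^{(1)}$ have the same sum, so
$$
\|\tau_T-Ta^{(1)}\|_1=2\sum_i\big(\tau_T(i)-Ta^{(1)}(i)\big)_+\le2K.
$$
Lemma 2 with $m=1$ proves (8).

**Deducing (9).** Since $e^K>2K$ and $\varepsilon\le1$, any integer $T>\max\{e^K,T(\varepsilon)\}$ satisfies $T\ge\max\{2K,T_0(\varepsilon)\}$. Then (8) implies (9), because $K^q\le K$ and $4/T\le64/\sqrt{\varepsilon\rho T}$. ∎

### B.3 Proof of Theorem 2

We have $\theta=\varepsilon^{\beta/q+o(1)}$ and $\varepsilon=T^{-\kappa+o(1)}$. Therefore
$$
\theta\sqrt{\rho T\varepsilon}=T^{(1-\kappa(2\beta+q)/q)/2+o(1)}
$$
grows as a positive power of $T$. For large $T$, the inequality in (7) thus holds at $s=T$. Its left side decreases for $s\ge3$, so $T\ge T_0(\varepsilon)$ and (8) applies.

To bound $\delta_{01}(\varepsilon)$, let $\alpha$ maximize $V$ on the simplex and put $M=1/\varepsilon-K/2$. Round each coordinate of $M\alpha$ up or down to obtain nonnegative integers $k_i$ with sum $M$. The grid point $a(i)=\varepsilon(k_i+1/2)$ satisfies
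$$
|a(i)-\alpha(i)|=\varepsilon\,\big|k_i-M\alpha(i)+\tfrac12-\tfrac K2\alpha(i)\big|\le\varepsilon\big(\tfrac32+\tfrac K2\alpha(i)\big).
$$
Hence $\|a-\alpha\|_1\le2K\varepsilon$, and (3) gives $\delta_{01}(\varepsilon)\le\mathcal L(2KW\varepsilon)^q$.

Finally, $\delta_{12}(\varepsilon)$ is bounded, so $\beta\ge0$ and $\kappa<1$. Thus $1/T=o(\varepsilon)$, and the right side of (8) is $O((K\varepsilon)^q)$, as claimed. ∎

## C PM-ETC-M Algorithm: Proof of Theorem 3

We show that $\|\tau_T-Ta^{(1)}\|_1\le2Kn_{\rm E}$ on $\mathcal E$. This is trivial if $T\le Kn_{\rm E}$, so assume otherwise.

By (6), $r(n_{\rm E})\le\theta$. By (2), the empirical PM of each mixture $a$ is then within $\mathcal L\theta^q<\delta_{12}(\varepsilon)/2$ of $V(a)$. Hence $\hat a=a^{(1)}$. Let $d\triangleq\tau_T-Ta^{(1)}$, whose coordinates sum to zero.

- If arm $K$ is not pulled after exploration, every arm has $\tau_T(i)\le\max\{n_{\rm E},Ta^{(1)}(i)\}$. Hence $\|d\|_1=2\sum_id(i)_+\le2Kn_{\rm E}$.
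- Otherwise, each $i<K$ has $\tau_T(i)=\max\{n_{\rm E},\lfloor Ta^{(1)}(i)\rfloor\}$, so $|d(i)|\le n_{\rm E}$. Hence $\|d\|_1\le2\sum_{i<K}|d(i)|\le2Kn_{\rm E}$.

Lemma 2 with $m=n_{\rm E}$ proves the first claim.

If all $\mu_i=0$, integrating (1) gives $W\le\max_i\mathbb E|X_{i,1}|\le\sqrt{2\pi}$. By (3), $\delta_{12}(\varepsilon)\le\mathcal L(2W)^q$, so $\theta\le2W<6$. Then (6) gives $N(\varepsilon)\ge4K$, and therefore $2K(n_{\rm E}+1)\le2N(\varepsilon)+4K\le3N(\varepsilon)$. ∎
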